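# EXACT LINEARIZATION OF CONVEX QUADRATIC OBJECTIVES AND AN EXTREME POINT ALGORITHM FOR QUADRATIC BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a rational convex quadratic objective can be replaced by a linear one, using polynomially many new continuous variables and linear constraints. Local minimizers, global minimizers and their values are preserved exactly on every union of rational polyhedra of a prescribed coefficient size. For a rational quadratic bilevel program with convex objectives and a compact constraint set, every strict local solution thereby becomes a vertex, and an extreme point algorithm reaches a local solution in finitely many steps. The main tool is a polyhedral cone, described by $O(NL\log L)$ inequalities in a lifted space, which lies inside the second-order cone in $R^{N+1}$ and contains all its $L$-bit integer points. For the cone of $3\times3$ positive semidefinite matrices, the same task requires $2^{\Omega(L)}$ inequalities.

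**Key words.** Bilevel programming, quadratic programming, extreme point algorithm, extended formulation, second-order cone

## 1. Introduction

The Karush–Kuhn–Tucker (KKT) reformulation of a quadratic bilevel program has a feasible set made up of faces of a polyhedron. If the upper level objective is linear or concave, one can search for a solution among the vertices, as Vicente, Savard and Júdice [2] did. If it is convex quadratic, the solutions may lie inside the faces. Han, Liu and Wang [1] identified this as the obstacle to finite convergence. They showed that a descent method with line searches can converge to a point which is not locally optimal, and they restored convergence by solving quadratic programs on faces.

We ask whether the obstacle itself can be removed. This calls for one small polyhedral model of the objective which has exactly the right minimizers on exponentially many faces at once.

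Small approximate models are well known. Ben-Tal and Nemirovski [3] approximated the second-order cone to accuracy $\varepsilon$ with $O(N\log(1/\varepsilon))$ inequalities, and Kocuk [4] gave versions with rational coefficients. Kaibel and Pashkovich [5] explained the construction in terms of reflections. Reflections also describe, with $O(\log M)$ inequalities, the polygon spanned by the points of a parabola over $M$ equally spaced abscissas [6]; see also [7, 8]. Other polygons with small integer vertices need far more inequalities [9]. The recent general constructions of [10] use a difference of two linear programs, so they do not give a convex model.

An accurate approximation followed by rounding is enough to compute one global optimum. It is not enough for local optimization. We shall see that a model which misses a single rational breakpoint can create a false local solution far from every true one, however small its error is.

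In this paper we construct a model that misses no rational point of bounded height. The reflections are chosen to carry out the Euclidean algorithm. This gives an exact counterpart of the theorem of [3], of size optimal up to a factor $O(\log L)$ when the bit length $L$ is at least $2+2\log N$ (Theorem 4.1). Our main result, Theorem 5.1, uses it to linearize any rational convex quadratic objective, simultaneously over all unions of polyhedra of a given coefficient size.

We also prove that the semidefinite cone of order three has no model of size polynomial in $L$, and no polyhedral approximation of size polynomial in $\log(1/\varepsilon)$. The earlier lower bounds known to us concern growing order [11, 12] or exact representation by second-order cones [13].

Section 2 fixes the notation, and Section 3 explains why approximation fails. The model is built in Section 4 and applied to quadratic objectives in Section 5. Section 6 treats bilevel programs, Section 7 contains the semidefinite lower bound, and Section 8 concludes.

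## 2. Preliminaries

As in [1], the quadratic bilevel programming problem (QBP) is

$$\min_{x,y}\ F(x,y)=\frac12\begin{bmatrix}x\\y\end{bmatrix}^TC\begin{bmatrix}x\\y\end{bmatrix}+c^T\begin{bmatrix}x\\y\end{bmatrix}\quad\text{s.t.}\quad A_1x+B_1y\le b_1,\ \ x\ge0,\ \ y\in R(x),$$

where

$$R(x)=\arg\min_y\{\tfrac12y^TQy+y^TSx+d^Ty\mid Gx+Hy\le e\}.$$

The system $Gx+Hy\le e$ includes $y\ge0$. We assume that $C$ and $Q$ are symmetric positive semidefinite and that

$$\Omega=\{(x,y)\mid A_1x+B_1y\le b_1,\ x\ge0,\ Gx+Hy\le e\}$$

is compact. The data are rational, and after scaling we take them to be integers. The feasible set $\Psi$ of (QBP) is its *induced region*. Put

$$\overline D=\{(x,y,u)\mid (x,y)\in\Omega,\ Qy+Sx+d+H^Tu=0,\ u\ge0\}.$$

For a set $J$ of row indices, let $D_J$ be the face of $\overline D$ on which $u_i=0$ for $i\notin J$ and $(e-Gx-Hy)_i=0$ for $i\in J$. Write

$$D=\bigcup_JD_J,\qquad \Pi(x,y,u)=(x,y),\qquad \Lambda(x,y)=\{u\mid(x,y,u)\in D\}.$$

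The KKT conditions give $\Psi=\bigcup_J\Pi(D_J)$.

**Definition 2.1.** A polyhedron has a *lift of size $r$* if it is an affine image of a polyhedron defined by $r$ linear inequalities and any number of equations.

Such a polyhedron has at most $2^r$ nonempty faces, because the preimages of distinct faces are distinct faces.

**Definition 2.2.** For a positive integer $\Delta$, a *$\Delta$-polyhedron* is a set defined by any number of linear inequalities whose coefficients and right-hand sides are integers of absolute value at most $\Delta$. The *height* of a fraction $a/b$ in lowest terms is $\max\{|a|,|b|\}$.

Logarithms are to base 2.

**Lemma 2.1.** Let $\varphi$ be a finite convex function and let $T_1,\dots,T_s$ be polyhedra. A point of their union is a local minimizer of $\varphi$ on the union if and only if it minimizes $\varphi$ on every $T_i$ containing it. It is a strict local minimizer if and only if it is the unique minimizer on every such $T_i$.

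*Proof.* A small neighborhood of the point meets only those $T_i$ which contain it. On a convex set, a local minimizer of a convex function is global, and a strict one is the unique minimizer. □

## 3. An Observation

The following is a one-dimensional variant of Example 3.1 in [1].

**Example 3.1.** For a rational $\rho\in[1,2]$ and a sign $s=\pm1$, consider

$$\min\ x^2-2\rho x-2y\quad\text{s.t.}\quad0\le x\le3,\quad y\in\arg\min_y\{\tfrac12y^2\mid y\ge s(x-\rho),\ 0\le y\le2\}.$$

Put $\xi=s(x-\rho)$. Then $y=\max\{0,\xi\}$, and the objective equals $\xi^2-2\max\{0,\xi\}-\rho^2$. This function decreases strictly for $\xi\le1$ and increases strictly for $\xi\ge1$. So the only locally optimal solution has $\xi=1$.

**Lemma 3.1.** Let $\psi$ be a convex piecewise linear function on $[0,3]$ with no breakpoint at $\rho$. Replace $x^2$ by $\psi(x)$ in Example 3.1. For one of the two signs $s$, the new problem has a locally optimal solution at distance greater than 1 from the true one.

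*Proof.* The function $\psi(x)-2\rho x$ is affine near $\rho$, so it has a minimizer $\tilde x\ne\rho$ on $[0,3]$. Choose $s$ with $s(\tilde x-\rho)<0$. The response is $y=0$ near $\tilde x$. Hence $(\tilde x,0)$ is locally optimal for the new problem, and it has $\xi<0$. □

For instance, interpolation on a dyadic grid fails for $\rho=4/3$ at every precision. A substitute for $x^2$ which depends only on the size of the data must have a breakpoint at every rational of height below $2^L$ in $[1,2]$. A uniform grid through these points has doubly exponentially many nodes, so the construction of [6] would have exponential size.

## 4. An Exact Model of the Second-Order Cone

We first arrange the Euclidean algorithm as a sequence of steps which does not depend on the input. There are two kinds of steps:

- a *subtraction with multiplier* $h\ge0$ sends $(a,b)$ to $(|a-hb|,|b|)$;
- a *sorting* sends a nonnegative pair $(a,b)$ to $(\max\{a,b\},\min\{a,b\})$.

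The block $V_p$ consists of subtractions with multipliers $2^{p-1},\dots,2,1$, followed by a sorting. Define sequences of steps by concatenation:

$$W_0=V_1,\qquad W_j=W_{j-1},\,V_{2^j},\,W_{j-1}.$$

By induction, $W_j$ has $(j+3)2^j-1$ steps. Long blocks are rare because only a few quotients can be large. A similar recursion is used for parity games in [14].

**Lemma 4.1.** If $a\ge b\ge0$, then $W_j$ sends $(a,b)$ to a pair $(a',b')$ with $a'\ge b'\ge0$ and $b'^2\le2^{-2^j}ab$.

*Proof.* Consider first a block $V_p$. If $0\le a\le2hb$, then $|a-hb|\le hb$. Hence, if $a\le2^pb$, the subtractions turn $a$ into a number in $[0,b]$, and the product of the output pair is at most $b^2$. If $a>2^pb$, they turn $a$ into $a-(2^p-1)b\in[b,a]$. In both cases neither entry of the sorted pair increases.

For $j=0$ we have $b'=\min\{a-b,b\}\le\min\{a/2,b\}$, so $b'^2\le ab/2$.

Let $j\ge1$ and $p=2^j$. Denote by $(a_1,b_1)$ the pair after the first copy of $W_{j-1}$, and by $(a_2,b_2)$ the pair after $V_p$. If $a_1>2^pb_1$, then

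$$b'^2\le b_1^2\le2^{-p}a_1b_1\le2^{-p}ab.$$

Otherwise $a_2b_2\le b_1^2$, and two applications of the induction hypothesis give

$$b'^2\le2^{-p/2}a_2b_2\le2^{-p/2}b_1^2\le2^{-p}ab.\qquad\square$$

Next we express the steps by linear constraints on the triple $(a^2,ab,b^2)$. This triple lies in

$$K=\{(\alpha,\beta,\gamma)\mid\alpha\ge0,\ \gamma\ge0,\ \beta^2\le\alpha\gamma\},$$

the cone of positive semidefinite $2\times2$ matrices. We write $\det(\alpha,\beta,\gamma)=\alpha\gamma-\beta^2$.

Fix an integer $L\ge1$ and put $j=\lceil\log2L\rceil$. Take a subtraction with multiplier 0, then a sorting, and then $W_j$. These are $M=(j+3)2^j+1$ steps.

The system $\Sigma_L$ has variables $X_0,\dots,X_M\in R^3$. If step $i$ is a subtraction with multiplier $h$, we link $X_{i-1}=(\alpha,\beta,\gamma)$ and $X_i=(\alpha',\beta',\gamma')$ by

$$\alpha'=\alpha-2h\beta+h^2\gamma,\qquad\gamma'=\gamma,\qquad\beta'\ge|\beta-h\gamma|.\tag{1}$$

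If it is a sorting, we link them by

$$\alpha'+\gamma'=\alpha+\gamma,\qquad\beta'=\beta,\qquad\alpha'-\gamma'\ge|\alpha-\gamma|.\tag{2}$$

Finally we require $X_M\in R_+\times\{0\}\times\{0\}$. The system is homogeneous, and its coefficients are integers of $O(L)$ bits. Since $2^j\le4L-2$, its number of inequalities is

$$2M+1\le r(L):=8L(\log L+5).$$

Let $P_L$ be the projection of its solution set onto $X_0$.

**Example 4.1.** Let $L\ge3$. Omitting the steps which change nothing, the pair $(4,3)$ passes through $(1,3)$, $(3,1)$, $(1,1)$, $(0,1)$, $(1,0)$. The corresponding triples are

$$(16,12,9),\ (1,3,9),\ (9,3,1),\ (1,1,1),\ (0,0,1),\ (1,0,0).$$

Dividing by 9 shows that $(t^2,t,1)\in P_L$ for $t=4/3$, the point missed by all dyadic grids.

**Lemma 4.2.**

(i) In every solution of $\Sigma_L$, all $X_i$ belong to $K$. In particular, $P_L\subset K$.

(ii) $(t^2,t,1)\in P_L$ for every rational $t$ of height below $2^L$.

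(iii) If $\det X_0=0$, at most one solution of $\Sigma_L$ begins with $X_0$.

*Proof.* For steps (1) and (2) respectively, direct calculation gives

$$\det X_{i-1}-\det X_i=\beta'^2-(\beta-h\gamma)^2\quad\text{or}\quad\tfrac14\big[(\alpha'-\gamma')^2-(\alpha-\gamma)^2\big].\tag{3}$$

Both expressions are nonnegative.

(i) We have $X_M\in K$. Suppose $X_i\in K$. In case (2), $X_{i-1}$ has nonnegative trace and determinant, so it lies in $K$. In case (1), the triple $(\alpha',\beta-h\gamma,\gamma)$ lies in $K$. Hence for all real $p,q$,

$$\alpha p^2+2\beta pq+\gamma q^2=\alpha'p^2+2(\beta-h\gamma)p(q+hp)+\gamma(q+hp)^2\ge0,$$

and again $X_{i-1}\in K$.

(ii) Let $t=a/b$ with integers $|a|,|b|<2^L$. Let $(a_i,b_i)$ be the pair obtained from $(a,b)$ after $i$ steps. The triples $X_i=(a_i^2,a_ib_i,b_i^2)$ satisfy (1) and (2). By Lemma 4.1, $b_M^2\le2^{-2L}|ab|<1$. As $b_M$ is an integer, it is zero, so the last constraint holds as well. Now divide the solution by $b^2$.

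(iii) Since $\det X_M=0$, all the differences in (3) vanish. Thus the inequalities in (1) and (2) are equalities, and each $X_i$ is determined by $X_{i-1}$. □

Denote the second-order cone by $\mathcal L^N=\{(z_0,z)\in R\times R^N\mid\|z\|_2\le z_0\}$.

**Theorem 4.1.** Let $N,L\ge2$. There is a polyhedral cone with a lift of size at most $Nr(L)+1$ which is contained in $\mathcal L^N$ and contains every integer point of $\mathcal L^N$ with $z_0<2^L$. Every lift of a polyhedral cone with these two containment properties has size at least $\frac12(N-1)(L-1-\log N)$.

*Proof.* Impose $(\tau_i,z_i,z_0)\in P_L$ for $i=1,\dots,N$ and $\sum_i\tau_i\le z_0$. By Lemma 4.2(i), $z_0\ge0$ and $\|z\|_2^2\le z_0\sum_i\tau_i\le z_0^2$. An integer point of $\mathcal L^N$ with $0<z_0<2^L$ satisfies the constraints with $\tau_i=z_i^2/z_0$, by Lemma 4.2(ii). The origin also satisfies them.

For the lower bound put $\mu=(2^{L-1}/N)^{1/2}$ and consider the points

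$$\big(\|p\|_2^2+1,\ 2p,\ \|p\|_2^2-1\big),\qquad p\in Z^{N-1},\quad\|p\|_\infty\le\mu.$$

They have $z_0<2^L$ and span distinct extreme rays of $\mathcal L^N$, hence of the polyhedral cone. There are at least $\mu^{N-1}$ of them, so a lift of size $r$ satisfies $2^r\ge\mu^{N-1}$. □

**Corollary 4.1.** Let $L\ge2$. Suppose a polytope $P$ is an affine image of a set defined by equations, $s$ linear inequalities, and second-order cone constraints of total dimension $s'$. Suppose each vertex of $P$ has a preimage at which the argument of each cone constraint is a nonnegative multiple of an integer vector with entries of absolute value below $2^L$. Then $P$ has a lift of size at most $s+s'r(L)$.

*Proof.* Cones of dimension at most two are already polyhedral. Replace each of the others by the cone of Theorem 4.1. The new image is convex, lies in $P$, and contains all vertices of $P$. □

## 5. Exact Linearization

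In this section $F(z)=\frac12z^TCz+c^Tz$ is any convex quadratic function on $R^N$ whose symmetric matrix $C$ and vector $c$ have integer entries of absolute value at most $\Delta$. Symmetric Gaussian elimination gives, in polynomial time,

$$F(z)=\sum_{i=1}^k\delta_i(\ell_i^Tz)^2+c^Tz,\qquad k=\operatorname{rank}C,$$

with rational $\delta_i>0$. We scale each pivot row $\ell_i$ so that its entries are minors of $C$. Then $\ell_i$ is integral and $\|\ell_i\|_1\le N(N\Delta)^N\le(2N\Delta)^N$.

Choose $L$ with $2^L>(2N\Delta)^{3N}$. For each $i$ take a copy of $\Sigma_L$ whose first triple is $(\tau_i,\ell_i^Tz,1)$, and let $w$ collect all the new variables. Let $E$ be the polyhedron of all $(z,w)$ satisfying these systems. Define

$$\Phi(z,w)=\sum_{i=1}^k\delta_i\tau_i+c^Tz,\qquad T^+=\{(z,w)\in E\mid z\in T\}\quad\text{for }T\subset R^N.$$

Call $z$ *exact* if every $\ell_i^Tz$ is a rational of height below $2^L$. By Lemma 4.2,

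$$\Phi(z,w)\ge F(z)\quad\text{on }E,\tag{4}$$

and for each exact $z$ there is precisely one $w$ with $(z,w)\in E$ and equality in (4).

**Lemma 5.1.** Every nonempty $\Delta$-polyhedron $T\subset R^N$ contains an exact point, and every minimizer of $F$ on $T$ is exact.

*Proof.* Consider a nonempty $\Delta$-polyhedron in a space of dimension between $N$ and $2N$. Apply Cramer's rule to the equations of a minimal face. This gives a rational point whose numerators and common denominator are at most $(2N\Delta)^{2N}$ in absolute value. By the choice of $L$, its first $N$ coordinates form an exact point. This proves the first assertion.

Let $\bar z$ minimize $F$ on $T=\{z\mid Az\le b\}$. By the KKT conditions and Carathéodory's theorem, there is a set $I$ of at most $N$ rows for which

$$Az\le b,\qquad A_Iz=b_I,\qquad Cz+c+A_I^T\lambda=0,\qquad\lambda\ge0$$

has a solution. This system defines a $\Delta$-polyhedron in at most $2N$ variables, and the $z$-part of each of its points minimizes $F$ on $T$. So some minimizer $\hat z$ is exact.

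If $\ell_i^T\bar z\ne\ell_i^T\hat z$ for some $i$, the midpoint of $\bar z$ and $\hat z$ would have a smaller value of $F$. Hence $\bar z$ is exact too. □

**Lemma 5.2.** For every nonempty $\Delta$-polyhedron $T$, we have $\inf_{T^+}\Phi=\inf_TF$. The projection $(z,w)\mapsto z$ is a bijection from $\arg\min_{T^+}\Phi$ onto $\arg\min_TF$.

*Proof.* If $F$ attains its minimum on $T$, every minimizer is exact, and both claims follow from (4) and its equality case.

Otherwise we use a theorem of Eaves [15]: a quadratic function which does not attain its infimum on a nonempty polyhedron is unbounded below on a half-line in it. Since $F$ is convex, the direction $p$ of this half-line satisfies $\ell_i^Tp=0$ for all $i$ and $c^Tp<0$. By Lemma 5.1, $T^+$ is nonempty. It has the recession direction $(p,0)$, along which $\Phi$ decreases. Both infima are therefore $-\infty$. □

These lemmas lead to the main theorem. Observe that $E$ and $\Phi$ were constructed without any knowledge of the feasible set.

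**Theorem 5.1.** Let $F$ be a convex quadratic function on $R^N$ with integer data $C,c$ bounded by $\Delta$. In time polynomial in $N$ and $\log\Delta$, one can construct a linear function $\Phi$ and a polyhedron $E$ with $O(kL\log L)$ inequalities, where $k=\operatorname{rank}C$ and $L=O(N\log(2N\Delta))$, such that the following hold for every union $Z$ of $\Delta$-polyhedra in $R^N$.

(i) The projection is a bijection from the local minimizers of $\Phi$ on $Z^+$ onto the local minimizers of $F$ on $Z$, and it preserves objective values.

(ii) The same is true for strict local minimizers and for global minimizers.

(iii) For every real $\theta$, the sets $\{z\in Z\mid F(z)\le\theta\}$ and $\{(z,w)\in Z^+\mid\Phi(z,w)\le\theta\}$ are homotopy equivalent.

*Proof.* Use the construction above with the least admissible $L$. There are only finitely many $\Delta$-polyhedra in $R^N$, so we can write $Z=T_1\cup\dots\cup T_s$ and $Z^+=T_1^+\cup\dots\cup T_s^+$.

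By Lemma 2.1, a point $(z,w)\in Z^+$ is a local minimizer if and only if it minimizes $\Phi$ on $T_i^+$ whenever $z\in T_i$. By Lemma 5.2, this means that $z$ minimizes $F$ on all these $T_i$ and that $w$ is the unique vector giving equality in (4). A second application of Lemma 2.1 proves (i).

The bijections in Lemma 5.2 preserve uniqueness, and $\inf_{Z^+}\Phi=\inf_ZF$. This proves (ii).

For (iii) we use the nerve theorem: a finite union of closed convex sets is homotopy equivalent to the simplicial complex formed by the subfamilies with nonempty intersection [16]. The two level sets are the unions of the sets $T_i\cap\{F\le\theta\}$ and $T_i^+\cap\{\Phi\le\theta\}$ respectively. An intersection $T$ of some of the $T_i$ is again a $\Delta$-polyhedron. By Lemma 5.2, and since finite infima are attained, $T$ meets $\{F\le\theta\}$ if and only if $T^+$ meets $\{\Phi\le\theta\}$. The two complexes therefore coincide. □

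For example, a rational convex mixed-integer quadratic program with bounded integer variables becomes a mixed-integer linear program of polynomial size with the same integer variables. By Lemma 5.2, the two continuous relaxations have the same value, and corresponding solutions, at every node obtained by branching on these variables. Likewise, a rational convex quadratic program with linear complementarity constraints becomes a linear program with the same complementarity pairs and corresponding local solutions.

## 6. An Extreme Point Algorithm and Its Finite Convergence

We return to (QBP). Let $N$ be the dimension of $(x,y,u)$, let $\Delta_0\ge1$ be an integer bound on the absolute values of the data, and put $\Delta=(2N\Delta_0)^{N+1}$.

Each $D_J$ is a $\Delta$-polyhedron, and so is each $\Pi(D_J)$. Indeed, write $D_J$ as $A'(x,y)+B'u\le b'$. Its projection is defined by the inequalities $\lambda^TA'(x,y)\le\lambda^Tb'$, where $\lambda$ runs over the extreme rays of $\{\lambda\ge0\mid\lambda^TB'=0\}$. By Cramer's rule, each ray has an integer generator with at most $N+1$ nonzero entries, each at most $(N\Delta_0)^N$.

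Construct $E$ and $\Phi$ for these values of $N$ and $\Delta$. They do not involve $u$, so we may use them in the space of $(x,y)$ as well as in that of $(x,y,u)$. Consider the problem (QBP$^+$):

$$\min_{x,y,w}\ \Phi(x,y,w)\quad\text{s.t.}\quad A_1x+B_1y\le b_1,\ \ x\ge0,\ \ (x,y,w)\in E,\ \ y\in R(x).$$

It has a linear upper level and the original lower level. If $Q=0$ and $S=0$, it is a linear bilevel program.

The set $D^+$ is the union of the faces $D_J^+$ of the polyhedron $\overline D^+$. This polyhedron contains no line, by the sign constraints and Lemma 4.2(i). Moreover, $\Phi$ is bounded below on it, by (4) and the compactness of $\Omega$. Hence $\Phi$ attains its minimum on every nonempty face at a vertex.

**Theorem 6.1.** Under the assumptions of Section 2, (QBP$^+$) can be constructed in polynomial time. Its locally and globally optimal solutions correspond one-to-one to those of (QBP), with equal values. Every strict locally optimal solution of (QBP) is the projection of a vertex of $\overline D^+$ lying in $D^+$. If $\Psi\ne\emptyset$, so is at least one globally optimal solution.

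*Proof.* The first two assertions follow from Theorem 5.1 with $Z=\Psi$.

A strict locally optimal solution is the unique minimizer of $F$ on some $\Pi(D_J)$. By Lemma 5.2, any vertex minimizing $\Phi$ on $D_J^+$ projects to it. For the last assertion, take such a vertex for a set $J$ with the least value of $\min_{D_J}F$. □

The following algorithm keeps the enumeration of vertex multipliers from [1]. It needs neither quadratic subproblems nor line searches.

**Algorithm 6.1.**

Step 0. Given $(x_0,y_0)\in\Psi$, choose $J$ with $(x_0,y_0)\in\Pi(D_J)$. Let $v$ be a vertex minimizing $\Phi$ on $D_J^+$.

Step 1. Write $v=(x,y,u,w)$, and let $U$ be the set of vertices of $\Lambda(x,y)$.

Step 2. If $U$ is empty, stop and return $(x,y)$. Otherwise remove an element $\bar u$ from $U$.

Step 3. In the smallest face of $\overline D^+$ containing $(x,y,\bar u,w)$, find a vertex $v'$ with $\Phi(v')\le\Phi(v)$. If the inequality is strict, set $v=v'$ and go to Step 1.

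Step 4. If an edge of $\overline D^+$ contained in $D^+$ joins $v'$ to a vertex $v''$ with $\Phi(v'')<\Phi(v')$, set $v=v''$ and go to Step 1. Otherwise go to Step 2.

**Theorem 6.2.** Under the assumptions of Section 2, Algorithm 6.1 stops after finitely many steps at a locally optimal solution $(x,y)$ of (QBP) with $F(x,y)\le F(x_0,y_0)$.

*Proof.* The face in Step 3 lies in every $D_J^+$ that contains $(x,y,\bar u,w)$. So all iterates are vertices in $D^+$. Each return to Step 1 decreases $\Phi$ strictly, and $U$ is finite. Hence the algorithm stops. By (4) and Lemma 5.2, the final vertex satisfies $F(x,y)\le\Phi(v)\le F(x_0,y_0)$.

Suppose that $(x,y)$ is not locally optimal. Take points $(x_i,y_i)\in\Psi$ converging to $(x,y)$ with $F(x_i,y_i)<F(x,y)$. As in [1, Lemma 5.1], choose a vertex $u_i$ of each $\Lambda(x_i,y_i)$. After passing to a subsequence, all $u_i$ have the same support $J$.

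The rows of $H$ indexed by $J$ are linearly independent. The equation $H^Tu_i=-(Qy_i+Sx_i+d)$ therefore shows that $u_i$ converges to some $\bar u$. Since $D_J$ is closed, $(x,y,\bar u)\in D_J$. Since $\bar u$ is supported in $J$, it is a vertex of $\Lambda(x,y)$. By Lemma 5.2,

$$\min_{D_J^+}\Phi=\min_{D_J}F<F(x,y)\le\Phi(v).$$

When $\bar u$ was examined in the last iteration, Step 3 produced a vertex $v'$ of $D_J^+$ with $\Phi(v')=\Phi(v)$. This vertex is not optimal on $D_J^+$, so $\Phi$ decreases along an edge of $D_J^+$ leaving it. That edge is bounded because $\Phi$ is bounded below. Step 4 would then have found an improvement, a contradiction. □

## 7. A Lower Bound for the Semidefinite Cone

It is remarked in [1] that the algorithm given there also applies to general convex objectives. We show that small polyhedral models do not exist in this generality. They already fail to exist for the cone $\mathcal S^3_+$ of positive semidefinite $3\times3$ matrices.

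Let $\mathcal A=[0,1]^2$ and $\mathcal B=[0,1]\times[-2,1]$. Call $(s,t)\in\mathcal A$ and $(a,b)\in\mathcal B$ *incident* if $t=as+b$. For bounded real Borel functions $f$ on $\mathcal A$ and $g$ on $\mathcal B$, extended by zero, put

$$I_\delta(f,g)=\iiint f(s,as+b+\delta)\,g(a,b)\,ds\,da\,db.$$

Note that $I_\delta(1_{\mathcal A},1_{\mathcal B})=1$ for $0\le\delta\le1$.

The next lemma is the classical smoothing property of the Radon transform. Estimates of this kind are used to compare incidence counts in work on the Heilbronn problem [17].

**Lemma 7.1.** For $\delta\ge0$, we have $|I_\delta(f,g)-I_0(f,g)|\le2\sqrt{\pi\delta}\,\|f\|_2\|g\|_2$.

*Proof.* Take Fourier transforms in the second variable. Plancherel's theorem gives

$$I_\delta-I_0=\int(e^{2\pi i\xi\delta}-1)\iint e^{2\pi i\xi as}\,\hat f(s,\xi)\,\overline{\hat g(a,\xi)}\,ds\,da\,d\xi.$$

The integral converges absolutely because $s$ and $a$ range over $[0,1]$. For $\xi\ne0$, the operator with kernel $e^{2\pi i\xi as}$ has norm $|\xi|^{-1/2}$ on $L^2(R)$. Also,

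$$|e^{2\pi i\xi\delta}-1|\le\min\{2,2\pi|\xi|\delta\}\le2\sqrt{\pi|\xi|\delta}.$$

Hence $|I_\delta-I_0|\le2\sqrt{\pi\delta}\int\|\hat f(\cdot,\xi)\|_2\|\hat g(\cdot,\xi)\|_2\,d\xi$. The claim follows from the Cauchy–Schwarz inequality and Plancherel's theorem. □

**Theorem 7.1.** Let $0<\eta\le1$. Suppose a polyhedron $P\subset\mathcal S^3_+$ contains $uu^T+\eta I$ for all $u=(s,t,1)^T$ with $(s,t)\in\mathcal A$. If $P$ has a lift of size $r$, then

$$r+1\ge\frac{\eta^{-1/5}}{8\log(4/\eta)}.$$

*Proof.* We begin with the factorization argument of Yannakakis [18]. For $(a,b)\in\mathcal B$ put $v=(-a,1,-b)^T$. The function $X\mapsto v^TXv$ is nonnegative on $P$. By Farkas' lemma, on the lifted polyhedron it is a nonnegative combination of the $r$ slacks and the constant 1. Evaluating at a preimage of $uu^T+\eta I$ gives

$$(t-as-b)^2+\eta\|v\|_2^2=\sum_{i=0}^rf_i(s,t)\,g_i(a,b),\qquad f_i,g_i\ge0.\tag{5}$$

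We choose preimages and multipliers of least norm, so that $f_i$ and $g_i$ are semialgebraic and hence Borel.

The left side of (5) is at most 15 everywhere and at most $6\eta$ on incident pairs. Discard the terms that vanish identically, and rescale the others so that $\sup f_i=1$. Then $g_i\le15$. For integers $0\le j\le\log(2/\eta)$, define

$$A_{ij}=\{f_i>2^{-j-1}\},\qquad B_{ij}=\{g_i\ge12\eta\,2^j\}.$$

On $A_{ij}\times B_{ij}$ we have $f_ig_i>6\eta$, so this product contains no incident pair. Thus $I_0(1_{A_{ij}},1_{B_{ij}})=0$, and Lemma 7.1 yields

$$I_\delta(1_{A_{ij}},1_{B_{ij}})\le2\sqrt{3\pi\delta}\le7\sqrt\delta.\tag{6}$$

Put $\delta=\sqrt{12\eta(r+1)}$. If $\delta>1$, then $r+1>1/(12\eta)$, which implies the theorem. So assume $\delta\le1$.

Consider a pair with $t=as+b+\delta$. By (5), it satisfies $f_ig_i\ge12\eta$ for some $i$, and then $f_i\ge4\eta/5$. Choose $j$ with $2^{-j-1}<f_i\le2^{-j}$. This $j$ is in the allowed range, and the pair lies in $A_{ij}\times B_{ij}$. Hence these products cover all such pairs. Summing (6) gives

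$$1\le7(r+1)\log(4/\eta)\,\big(12\eta(r+1)\big)^{1/4}.$$

Since $7\cdot12^{1/4}<8^{5/4}$ and $\log(4/\eta)\ge1$, the theorem follows. □

**Corollary 7.1.**

(i) Let $k\ge3$ and $L\ge1$. Suppose a polyhedral cone lies in $\mathcal S^k_+$ and contains every integer positive semidefinite matrix with entries of absolute value below $2^L$. Then each of its lifts has size at least $2^{L/5}/(8L+16)-1$.

(ii) Let $0<\eta\le1$, and let $\psi$ be a convex polyhedral function on the symmetric $3\times3$ matrices with entries in $[-1,1]$. If $\lambda_{\max}\le\psi\le\lambda_{\max}+\eta$, then every lift of its epigraph obeys the bound of Theorem 7.1.

*Proof.* (i) Setting the other rows and columns to zero reduces the claim to $k=3$. Let $m=\lfloor\sqrt{2^L-1}\rfloor$. Round $s$ and $t$ independently at random to adjacent multiples of $1/m$, preserving their means. The resulting vector $\tilde u$ has $\tilde u\tilde u^T$ in the cone.

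The expectation of $\tilde u\tilde u^T$ is $uu^T$ plus a diagonal matrix with entries at most $1/(4m^2)\le2^{-L}$. The cone contains all nonnegative diagonal matrices, so it contains $uu^T+2^{-L}I$. Apply Theorem 7.1 with $\eta=2^{-L}$.

(ii) The polyhedron $\{\tau I-X\mid\tau\ge\psi(X)\}$ lies in $\mathcal S^3_+$. It contains $uu^T+\eta I$ because $\lambda_{\max}(-uu^T)=0$. □

## 8. Conclusions

On unions of rational polyhedra of bounded coefficient size, a rational convex quadratic objective is equivalent to a linear objective in polynomially many more variables. The equivalence preserves local solutions, their values and the homotopy type of all sublevel sets. For (QBP) it restores the extreme point property whose absence motivated [1], without strict convexity or nondegeneracy assumptions. Among the cones $\mathcal S^k_+$, exact models of polynomial size exist precisely for $k\le2$.

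These results are structural. The coefficients of the model have many digits, and we make no claim about its numerical efficiency. Nor do we claim a polynomial running time for Algorithm 6.1; even testing local optimality is NP-hard [2]. It remains open whether the factor $\log L$ in Theorem 4.1 can be removed, and what the best exponent in Theorem 7.1 is.
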